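\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\p{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Beweis{\footnotesize}
\def\EndProof{\hfill {\scriptsize $\Box$}}
\def\bX{\boldsymbol{X}}
\def\be{\boldsymbol{e}}
\def\bbeta{\boldsymbol{\beta}}
\def\fX{\mathfrak{X}}
\def\cL{{\cal L}}
\def\cT{{\cal T}}
\def\cB{{\cal B}}
\def\cN{{\cal N}}
\def\eps{\varepsilon}
\def\wh{\widehat}
\def\wt{\widetilde}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\Id}{\operatorname{Id}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ass}[theo]{Model Assumptions}
\numberwithin{equation}{section}

\begin{document}
\title{{\sc The Balance Property: Finite Sample Optimality,\\
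Variance Misspecification and the Critical Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An insurance tariff has the balance property if its total price matches the total claim of the learning sample. W\"uthrich (2026) showed that constrained maximum likelihood fitting of a generalized linear model (GLM) is asymptotically more accurate than two other balance corrections, for a fixed number of parameters and a correct variance function. We prove that it is optimal among {\it all} balanced GLM fitting procedures, and we do so in finite samples. With $p$ parameters, $n$ policies and leverages of order $p/n$, no competitor lowers the locally averaged expected total deviance by more than $O(p^2\log n/n)$. If prices may leave the GLM, linear risk sharing is optimal in the same sense. The range of dimensions is sharp up to the logarithm: for $p$ of order $\sqrt n$, the ranking of the methods can be completely reversed. Under a misspecified variance function, we determine the cost of the known corrections of the maximum likelihood fit, and we construct new ones that improve on them.

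\medskip
\noindent
{\bf Keywords.} Balance property, actuarial pricing, generalized linear model, finite sample optimality, risk sharing.
\end{abstract}

\section{Introduction}

The balance property asks that fitted prices add up to observed claims; see B\"uhlmann--Gisler \cite{BG}. By Nelder--Wedderburn \cite{Nelder}, the maximum likelihood estimate (MLE) of a generalized linear model (GLM) has this property if the link is canonical. Other links call for a correction. Lindholm--W\"uthrich \cite{LW} compared simple post-processing (SPP) of the intercept with quasi maximum likelihood estimation (QMLE), and found that neither is always better.

W\"uthrich \cite[Theorem 5.1]{W} proved that the MLE under the balance side constraint (SC) improves on both. With $q+1$ parameters, Fisher information ${\cal H}$ and asymptotic covariance matrices $\Sigma$, his result is
\begin{equation}\label{source}
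q+1~\le~\tr({\cal H}\Sigma_{\rm sc})~\le~
\min\big\{\tr({\cal H}\Sigma_{\rm QMLE}),\,\tr({\cal H}\Sigma_{\rm SPP})\big\}.
\end{equation}
Denuit et al.~\cite{DRW} subsequently added a fourth method, motivated by the linear regression approximation of conditional mean risk sharing (RS). Inequality \eqref{source} concerns two particular competitors, a fixed $q$, an infinite sample and a correct variance function. Finite samples and variance misspecification are named as open problems in \cite[Section 7]{W}.

We address all four restrictions. Our main result, Theorem \ref{theo main}, shows in finite samples that SC is optimal among all balanced GLM procedures, that RS is optimal among all balanced procedures, and that every nearly optimal procedure is close to the respective optimum. The competitors need not be consistent or asymptotically normal. For regular designs, the error term vanishes if $q^2\log n/n\to0$. Theorem \ref{theo critical} shows that the result fails for $q$ of order $\sqrt n$. Theorem \ref{theo cost} gives the cost of balance under arbitrary variances. In that case SC and RS are no longer the best corrections, and two new sandwich corrections improve on them.

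Several ideas come from earlier work. We claim no novelty for the RS rule, or for its asymptotic cost in fixed dimension under a correct variance function.\footnote{We could consult only the beginning of the abstract of \cite{DRW}. Formula \eqref{RS} below is the usual linear regression rule, see Denuit--Robert \cite{DR}, applied to the MLE.} Under square loss, the best way to impose a linear constraint on a Bayes estimate is known from Neuhaus \cite{Neuhaus} and from benchmarking in small area estimation; see Kubokawa--Strawderman \cite{KS}. Our lower bound uses the integration by parts behind the van Trees inequality; see Gill--Levit \cite{GL}. The scale $q^2/n$ is familiar in unconstrained likelihood theory; see Portnoy \cite{Portnoy} and Katsevich \cite{Katsevich}. The sandwich corrections adapt an idea of Cragg \cite{Cragg}, who gains efficiency from additional moment conditions weighted by the covariance estimate of White \cite{White}.

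\section{The balance property}

We treat the covariates $\bX_1,\ldots,\bX_n\in\{1\}\times\R^q$ and the case weights $W_i>0$ as given. We set $p=q+1$ and $w_i=W_i/\varphi$, where $\varphi$ is the dispersion. Select a member of the exponential dispersion family (EDF) with cumulant function $\kappa$, canonical link $h=(\kappa')^{-1}$ and variance function $V=\kappa''\circ h$. Prices are taken from a fixed compact interval $I$ in the interior of its mean parameter space. A {\it procedure} $\nu$ is any measurable map from the responses $Y=(Y_i)_{i=1}^n$ to $I^n$.

\begin{defi}[balance property]
A price vector $\nu$ is balanced if
\begin{equation}\label{balance}
\sum_{i=1}^n w_i\nu_i=\sum_{i=1}^n w_iY_i.
\end{equation}
A procedure is balanced if \eqref{balance} fails with probability at most $n^{-2}$ under each of the laws considered.
\end{defi}

An exceptional event is needed because the average claim may fall outside $I$. Allowing it only enlarges the class of competitors in our lower bound.

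We measure the error of prices $\nu$ against true means $\mu$ by the total deviance
\begin{equation}\label{loss}
\cL(\mu,\nu)=2\sum_{i=1}^n w_iL_\kappa(\mu_i,\nu_i),
\qquad L_\kappa(m,m')=\int_m^{m'}\frac{z-m}{V(z)}\,dz.
\end{equation}
This is the expected excess deviance on new, independent claims of the same portfolio. Within the EDF, it is $2n$ times the average Kullback--Leibler (KL) divergence. It is therefore on the scale of the traces in \eqref{source}; see Corollary \ref{cor iid}.

\section{Generalized linear models in finite samples}

Let $g$ be a smooth link with $g'>0$ on a neighborhood of $I$, and let $\mu_i(\bbeta)=g^{-1}\langle\bbeta,\bX_i\rangle$. For $r\ge0$, let $\cB_r$ be the set of all $\bbeta$ such that $\langle\bbeta,\bX_i\rangle+[-r,r]\subset g(I)$ for every $i$. A {\it GLM procedure} is one of the form $\nu=\mu(\wt\bbeta)$ with an estimator $\wt\bbeta\in\cB_0$. The MLE $\wh\bbeta$ is a measurable global minimizer over $\cB_0$ of
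\begin{equation}\label{objective}
\sum_{i=1}^n w_i\big[\kappa(h(\mu_i(\bbeta)))-Y_i\,h(\mu_i(\bbeta))\big],
\end{equation}
and we write $\wh\mu=\mu(\wh\bbeta)$. This objective need not be convex.

Let $n\ge3$, and let the design matrix $\fX\in\R^{n\times p}$ have rank $p$. Our error terms depend on the design only through
\begin{equation*}
\ell=\max_i\bX_i^\top(\fX^\top\fX)^{-1}\bX_i,
\qquad \delta=\sqrt{\ell\log n},
\qquad \eps=\sqrt{p\,\ell\log n}.
\end{equation*}
The maximal leverage $\ell$ is at least $p/n$. We call designs with $\ell=O(p/n)$ {\it regular}; for these, $\eps^2=O(p^2\log n/n)$.

\begin{ass}\label{ass}
Fix $K\ge1$ and $r>0$. The weights satisfy $1/K\le w_i\le K$. The responses are independent with means $\mu_i=\mu_i(\bbeta^+)$ for some $\bbeta^+\in\cB_r$, and $\E[\exp(|Y_i-\mu_i|/K)]\le2$. Moreover, $\eps\le c_0$ for a sufficiently small constant $c_0>0$.
\end{ass}

The constants $c_0$, $c$, $C$, and those in $O(\cdot)$, depend only on $(\kappa,g,I,K,r)$. The values of $c$ and $C$ may change from line to line. For vectors and matrices, $\|\cdot\|$ and $O(\cdot)$ refer to the Euclidean and the operator norm.

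The assumptions do not tie the variances of the responses to $V$. We speak of the {\it EDF case}, with law $\p_{\bbeta^+}$, if $Y_i$ has density $\exp\{w_i(yh(\mu_i)-\kappa(h(\mu_i)))\}$ w.r.t.~a $\sigma$-finite measure. Because $h(I)$ is compact and interior to the effective domain, the moment condition then holds for all $\bbeta^+\in\cB_0$ after enlarging $K$.

\medskip

We use standardized coordinates. Set $s_i=\sqrt{V(\mu_i)/w_i}$ and $[\nu]=((\nu_i-\mu_i)/s_i)_{i=1}^n$. The noise $\xi=[Y]$ has a diagonal covariance matrix $\Omega=O(1)$, and a correct variance function means $\Omega=\Id$. Let $A$ be the matrix with rows $\bX_i^\top/(s_ig'(\mu_i))$, let $\cT$ be its column space, and let $P$ be the orthogonal projection onto $\cT$. Define
\begin{equation*}
v=\frac{(w_is_i)_{i=1}^n}{\|(w_is_i)_{i=1}^n\|},\qquad
u=v-Pv,\qquad \rho=\|Pv\|^2,\qquad Z=P\xi,\qquad \zeta=u^\top\xi.
\end{equation*}
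Then $\nu$ is balanced if and only if $v^\top[\nu]=v^\top\xi$. The number $\rho$ is the empirical version of $a/\tau^2$ in \cite[formula (4.10)]{W}. The entries of $\sqrt n\,v$ and of the intercept column $A\be_1$ lie in $[c,C]$, so $c\le\rho\le1$. The rows of $A$ and $\fX$ differ by factors in $[c,C]$, and $\ell\ge1/n$. Hence
\begin{equation}\label{leverage}
\|t\|_\infty\le C\sqrt\ell\,\|t\|\quad\text{for }t\in\cT,
\qquad |P_{ij}|\le C\ell,
\qquad \|v\|_\infty+\|u\|_\infty\le C\sqrt\ell.
\end{equation}
Finally, $x=[\wh\mu]$ denotes the error of the MLE, and $\wh\zeta=v^\top(\xi-x)$ its imbalance.

\begin{lem}\label{lem MLE}
Under Model Assumptions \ref{ass}, on an event of probability at least $1-n^{-5}$,
\begin{equation*}
\|x-Z\|+|\wh\zeta-\zeta|\le C\delta\|Z\|,
\qquad \|x\|_\infty\le C\delta,
\qquad \sqrt\ell\,|\wh\zeta|\le C\delta.
\end{equation*}
\end{lem}

{\Beweis
\noindent{\bf Proof of Lemma \ref{lem MLE}.}
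{\it Step 1: Coordinates.} Write $t=A(\bbeta-\bbeta^+)$. The convex set $\cT_0=A(\cB_0-\bbeta^+)$ contains all $t\in\cT$ with $\|t\|_\infty\le c$, and its elements satisfy $\|t\|_\infty\le C$. We have $[\mu(\bbeta)]=f(t)=(f_i(t_i))_{i=1}^n$ with $f_i(0)=0$, $f_i'(0)=1$, $c\le f_i'\le C$ and $|f_i''|\le C$. Subtracting from \eqref{objective} its value at $\bbeta^+$ gives
\begin{equation*}
F(t)=\sum_{i=1}^n\big(k_i(t_i)-\xi_i\psi_i(t_i)\big),
\qquad k_i(t_i)=w_iL_\kappa(\mu_i,\mu_i(\bbeta)),
\qquad \psi_i(t_i)=w_is_i\big(h(\mu_i(\bbeta))-h(\mu_i)\big).
\end{equation*}
Here $k_i(0)=k_i'(0)=\psi_i(0)=0$, $k_i''(0)=\psi_i'(0)=1$ and $k_i(t_i)\ge ct_i^2$. The first three derivatives of $k_i$ and $\psi_i$ are bounded by $C$. Gradients and Hessians are taken within $\cT$, so $\nabla F(0)=-Z$.

{\it Step 2: Concentration.} Let $\chi_i$ be independent and centered with $\E[\exp(|\chi_i|/C)]\le2$. Bernstein's inequality \cite[Theorem 2.8.2]{Vershynin} states that, for $a\in\R^n$ and $z>0$,
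\begin{equation}\label{Bernstein}
\p\big[|a^\top\chi|>z\big]\le2\exp\big(-c\min\{z^2/\|a\|^2,\ z/\|a\|_\infty\}\big).
\end{equation}
Its matrix version \cite[Theorem 6.2]{Tropp} concerns independent centered symmetric $n\times n$ matrices $M_i$ with $\E[M_i^j]\le\frac{j!}{2}R^{j-2}B_i^2$ for all $j\ge2$. It bounds the probability that the top eigenvalue of $\sum M_i$ exceeds $z$ by $n\exp\{-z^2/(2\|\sum B_i^2\|+2Rz)\}$. Let $Q$ be an orthogonal projection with columns $Q_i$ and with $Q_{ii}\le C\ell$. For $M_i=\pm\chi_iQ_iQ_i^\top$ we can take $R=C\ell$ and $B_i^2=C\ell\,Q_iQ_i^\top$. Since $\sum Q_iQ_i^\top=Q$ and $\delta\le1$,
\begin{equation}\label{matrix}
\|Q\diag(\chi)Q\|\le C\delta\qquad\text{with probability at least }1-n^{-10}.
\end{equation}
We claim that the following hold together with probability at least $1-n^{-5}$:
\begin{align}
&\|\xi\|_\infty\le C\log n,\quad \|Z\|_\infty\le C\delta,\quad
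\|Z\|^2\le Cp\log n,\quad \zeta^2\le C\log n,\label{G1}\\
&\|\nabla^2F(t)-\Id\|\le C(\delta+\|t\|_\infty)\quad\text{for all }t\in\cT_0,\label{G2}\\
&F(t)\ge c\|t\|^2\quad\text{for all }t\in\cT_0\text{ with }\|t\|^2\ge Cp\log n.\label{G3}
\end{align}
For \eqref{G1}, apply \eqref{Bernstein} and \eqref{leverage} to the coordinate vectors, the rows of $P$, an orthonormal basis of $\cT$, and $u$. For \eqref{G2}, note that $\nabla^2F(t)=P\diag(k_i''(t_i)-\xi_i\psi_i''(t_i))P$ and
\begin{equation*}
\big|k_i''(t_i)-\xi_i\psi_i''(t_i)-1+\xi_i\psi_i''(0)\big|\le C\|t\|_\infty(1+|\xi_i|).
\end{equation*}
Then use \eqref{matrix} with $\chi_i=\xi_i\psi_i''(0)$ and with $\chi_i=|\xi_i|-\E|\xi_i|$. For \eqref{G3}, fix $t\in\cT_0$. Inequality \eqref{Bernstein} with $a_i=\psi_i(t_i)$ gives $\p[F(t)<c\|t\|^2]\le2\exp(-c\|t\|^2)$. The set $\cT_0$ has an $n^{-2}$-net of at most $n^{Cp}$ points, and we take a union bound over those with $\|t\|^2\ge Cp\log n$. Under \eqref{G1}, both $F$ and $\|\cdot\|^2$ are $C\sqrt n\log n$-Lipschitz on $\cT_0$. This extends the bound from the net to $\cT_0$.

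{\it Step 3: The MLE.} Let $\wh t$ correspond to $\wh\bbeta$. From $F(\wh t)\le0$ and \eqref{G3} we get $\sqrt\ell\,\|\wh t\|\le C\eps$. By \eqref{leverage}, $\wh t$ is an interior point of $\cT_0$, so $\nabla F(\wh t)=0$. Integrating \eqref{G2} from $0$ to $\wh t$ gives $\|\wh t-Z\|\le C(\delta+\|\wh t\|_\infty)\|\wh t\|$. Therefore
\begin{equation*}
\|\wh t\|_\infty\le\|Z\|_\infty+C\sqrt\ell\,\|\wh t-Z\|\le C\delta+C\eps(\delta+\|\wh t\|_\infty).
\end{equation*}
For small $c_0$ this yields $\|\wh t\|_\infty\le C\delta$, and then $\|\wh t-Z\|\le C\delta\|Z\|$. The claims follow from $x_i=\wh t_i+O(\wh t_i^{\,2})$, from $\wh\zeta-\zeta=v^\top(Z-x)$ and from \eqref{G1}.
\EndProof}

\section{Rectifying the balance property}

Each correction below is replaced by $\wh\mu$ if it is undefined or leaves $I^n$. The scalar $\lambda$ always denotes a solution of \eqref{balance} of smallest modulus.

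\subsection{Post-processing, side constraint and risk sharing}

The SC fit $\nu^{\rm sc}$ is the GLM procedure that minimizes \eqref{objective} over $\cB_0$ subject to \eqref{balance}. The SPP and RS corrections are
\begin{equation}\label{RS}
\nu^{\rm SPP}=\mu(\wh\bbeta+\lambda\be_1)
\qquad\text{and}\qquad
\nu^{\rm rs}_i=\wh\mu_i+\lambda V(\wh\mu_i).
\end{equation}
Thus, RS distributes the imbalance in proportion to the fitted variances of the claims $W_iY_i$. In general, it is not a GLM procedure. To the three methods we attach the {\it directions}
\begin{equation*}
d_{\rm SPP}=\frac{A\be_1}{v^\top A\be_1},\qquad d_{\rm sc}=\frac{Pv}{\rho},\qquad d_{\rm rs}=v.
\end{equation*}

\subsection{Sandwich corrections}

If $\Omega\ne\Id$, the imbalance can be correlated with the error of the MLE, and then it helps to predict that error. The regression coefficient of $Z$ on $\zeta$ is
\begin{equation*}
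b=P\Omega u/\omega,\qquad\text{where }\omega=u^\top\Omega u.
\end{equation*}
Removing the predicted error first and restoring balance afterwards leads to the directions
\begin{equation}\label{plus}
d_{\rm sc+}=(1+v^\top b)\,d_{\rm sc}-b
\qquad\text{and}\qquad
d_{\rm rs+}=(1+v^\top b)\,d_{\rm rs}-b.
\end{equation}
Let $\wh s,\wh A,\wh P,\wh v,\wh u,\wh\xi$ be computed with $\wh\bbeta$ in place of $\bbeta^+$, and let $\wh\Omega=\diag(\wh\xi_i^{\,2})$ hold the squared Pearson residuals. Inserting these quantities defines $\wh b$, $\wh d_{\rm sc+}$ and $\wh d_{\rm rs+}$. The {\it sandwich corrections} are
\begin{equation*}
\nu^{\rm sc+}=\mu\big(\wh\bbeta+\lambda(\wh A^\top\wh A)^{-1}\wh A^\top\wh d_{\rm sc+}\big)
\qquad\text{and}\qquad
\nu^{\rm rs+}=\wh\mu+\lambda\diag(\wh s)\,\wh d_{\rm rs+}.
\end{equation*}
They need no model for the true variances. For these two methods, and only for them, we assume in addition
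\begin{equation}\label{extra}
\omega\ge1/K\qquad\text{and}\qquad\eps\log^2n\le c_0.
\end{equation}
The first condition excludes the case in which the MLE is almost balanced already.

\subsection{A common expansion}

All five directions satisfy $v^\top d=1$ and $\|d\|\le C$.

\begin{lem}\label{lem direction}
Under Model Assumptions \ref{ass}, let $\nu$ be one of the five corrections, with direction $d$. There is an event $G$ of probability at least $1-n^{-4}$ on which the conclusions of Lemma \ref{lem MLE} hold, $\nu$ is balanced, and $y=[\nu]-x$ satisfies
\begin{equation*}
\|y-\wh\zeta d\|\le C\delta'|\wh\zeta|\qquad\text{and}\qquad\|y\|_\infty\le C\delta.
\end{equation*}
Here $\delta'=\delta$ for SPP, SC and RS, and $\delta'=\delta\log^2n$ for the sandwich corrections.
\end{lem}

{\Beweis
\noindent{\bf Proof of Lemma \ref{lem direction}.}
We work on the event \eqref{G1}--\eqref{G3}. Balance means $v^\top y=\wh\zeta$.

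{\it Step 1: SPP and RS.} Suppose that $\wt d=d+O(\delta')$ and $\|\wt d\|_\infty\le C\sqrt\ell$. Consider either the path $y(\lambda)=\lambda\wt d$ or, if $\wt d\in\cT$, the path $y(\lambda)=f(\wh t+\lambda\wt d)-f(\wh t)$. For $|\lambda|\le2|\wh\zeta|$ we have $\|\lambda\wt d\|_\infty\le C\delta$. So the prices stay in $I$, $\|y(\lambda)\|_\infty\le C\delta$, and $y(\lambda)=\lambda(d+O(\delta'))$. In particular, $v^\top y(\lambda)=\lambda(1+O(\delta'))$. By continuity, the balance equation has a root in this range, and each such root equals $\wh\zeta(1+O(\delta'))$. This proves the lemma for corrections along such paths. After rescaling $\lambda$, SPP is of this form with $\wt d=d_{\rm SPP}$. So is RS, because $V(\wh\mu_i)/s_i=w_is_i(1+O(\delta))$.

{\it Step 2: SC.} The SPP point is feasible and lies within distance $C|\wh\zeta|$ of $\wh t$. By \eqref{G2}, the constrained minimizer $t^{\rm sc}$ therefore satisfies $F(t^{\rm sc})\le F(\wh t)+C\wh\zeta^2\le C\log n$. Now \eqref{G3} and \eqref{leverage} give $\|t^{\rm sc}\|_\infty\le C\eps$. Hence $\nabla^2F\ge\Id/2$ between $\wh t$ and $t^{\rm sc}$, which implies $\|t^{\rm sc}-\wh t\|\le C|\wh\zeta|$ and $\|t^{\rm sc}\|_\infty\le C\delta$. At this interior point, the constraint has gradient $P(v_if_i'(t_i^{\rm sc}))_{i=1}^n=Pv+O(\delta)\ne0$. For some Lagrange multiplier $\lambda'$ we obtain
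\begin{equation*}
(\Id+O(\delta))(t^{\rm sc}-\wh t)=\nabla F(t^{\rm sc})=\lambda'(Pv+O(\delta)).
\end{equation*}
Thus $y=\lambda'\rho\,(d_{\rm sc}+O(\delta))$, and balance gives $\lambda'\rho=\wh\zeta(1+O(\delta))$.

{\it Step 3: Sandwich corrections.} We have $\wh A=\Lambda A$ with a diagonal matrix $\Lambda=\Id+O(\delta)$, and $\wh s_i/s_i=1+O(\delta)$. So $\wh P-P$, $\wh v-v$ and $\wh u-u$ are $O(\delta)$. From $|\wh\xi_i-\xi_i|\le C\delta(1+|\xi_i|)$ we get $\wh\Omega=\diag(\xi_i^2)+O(\delta')$ and $\wh\Omega=O(\log^2n)$.

By \eqref{extra}, $\|u\|\ge c$. The projection $Q=P+uu^\top/\|u\|^2$ thus has $Q_{ii}\le C\ell$. Choose $M=C\log^2n$ so large that $\xi_i^2\le M$ under \eqref{G1} and that $\E[(\xi_i^2-M)_+]\le C/n$. Applying \eqref{matrix} to the centered versions of $\min\{\xi_i^2,M\}/M$ gives $Q(\diag(\xi_i^2)-\Omega)Q=O(\delta')$, outside a further event of probability at most $n^{-10}$. Consequently,
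\begin{equation*}
\wh P\wh\Omega\wh u=P\Omega u+O(\delta'),\qquad
\wh u^\top\wh\Omega\wh u=\omega+O(\delta'),\qquad \wh b=b+O(\delta').
\end{equation*}
Since $\wh b\in\Lambda\cT$, we also have $\|\wh b\|_\infty\le C\sqrt\ell$. Step 1 now applies with $\wt d=\Lambda^{-1}\wh d_{\rm sc+}\in\cT$ and with $\wt d=\diag(\wh s_i/s_i)\,\wh d_{\rm rs+}$.
\EndProof}

\section{Forecast accuracy}

The {\it risk} of a procedure is its expected loss $R(\nu)=\E[\cL(\mu,\nu)]$. We will use repeatedly that
\begin{equation}\label{crude}
c\|\nu-\nu'\|^2\le\cL(\nu,\nu')\le Cn\quad\text{on }I^n,
\qquad\qquad
\E\big[(n+\|\xi\|^2)1_{G^c}\big]\le C/n.
\end{equation}
The last bound follows from the Cauchy--Schwarz inequality and $\E\|\xi\|^4\le Cn^2$.

\subsection{The cost of balance under arbitrary variances}

\begin{theo}\label{theo cost}
Under Model Assumptions \ref{ass} we have $R(\wh\mu)=\tr(P\Omega)+O(p\delta)$. Each of the five corrections $\nu$, with direction $d$, satisfies
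\begin{equation}\label{cost}
R(\nu)-R(\wh\mu)=\Pi(d)+O(\eps),
\qquad\text{where }\ \Pi(d)=\omega\|d\|^2+2\,d^\top P\Omega u.
\end{equation}
For the sandwich corrections we assume \eqref{extra}, and the error term is $O(\eps\log^2n)$. If $\omega>0$, then every $d$ with $v^\top d=1$ satisfies
\begin{equation}\label{gain}
\Pi(d)=\Pi(d_{\rm rs+})+\omega\|d-d_{\rm rs+}\|^2.
\end{equation}
If in addition $d\in\cT$, the same identity holds with $d_{\rm sc+}$ in place of $d_{\rm rs+}$.
\end{theo}

\noindent{\bf Discussion of Theorem \ref{theo cost}:}
\begin{itemize}
\item For $\Omega=\Id$ we have $\Pi(d)=(1-\rho)\|d\|^2$. The costs are then ordered as
\begin{equation}\label{order}
0~\le~\Pi(d_{\rm rs})=1-\rho~\le~\Pi(d_{\rm sc})=\frac{1-\rho}{\rho}~\le~\Pi(d_{\rm SPP}),
\end{equation}
because $d_{\rm sc}$ is the shortest $d\in\cT$ with $v^\top d=1$. The last two constants are those of \cite{W,LW}. They now describe differences of actual risks, with an error that can vanish while the risks themselves grow like $p$.
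\item Up to the error terms, $\nu^{\rm rs+}$ is never worse than RS, SC or SPP, and the GLM procedure $\nu^{\rm sc+}$ is never worse than SC or SPP. The gain of $\nu^{\rm rs+}$ over RS is
$\omega(\|b\|^2-(v^\top b)^2)\ge\omega(1-\rho)\|b\|^2$. It is strictly positive whenever $P\Omega u\ne0$.
\item For an example, take one region of the design in Section \ref{sec critical}. Fit it with $V(m)=m^2$, while the true variances are $\mu_i$. Then $\Pi$ equals $-7/198\approx-0.035$ for RS, $-14/387\approx-0.036$ for SC, and $-38/63\approx-0.603$ for both sandwich corrections. So under a wrong variance function, balancing can improve on the MLE.
\end{itemize}

{\Beweis
\noindent{\bf Proof of Theorem \ref{theo cost}.}
In standardized coordinates, \eqref{loss} reads
\begin{equation*}
\cL(\mu,\nu)=2\sum_{i=1}^n\int_0^{[\nu]_i}z\,\frac{V(\mu_i)}{V(\mu_i+s_iz)}\,dz,
\end{equation*}
and the ratio is $1+O(|z|)$. On $G$, this gives $\cL(\mu,\wh\mu)=\|Z\|^2(1+O(\delta))$. Together with \eqref{crude}, the first claim follows. Integrating from $x_i$ to $x_i+y_i$ gives, on $G$,
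\begin{equation*}
\cL(\mu,\nu)-\cL(\mu,\wh\mu)=\|y\|^2+2x^\top y+O\big(\delta(\|x\|+\|y\|)\|y\|\big).
\end{equation*}
Set $N=\delta'\|Z\|$ and $T=|\zeta|+|d^\top Z|+N$. By Lemmas \ref{lem MLE} and \ref{lem direction}, the right-hand side equals
\begin{equation*}
\zeta^2\|d\|^2+2\zeta\,d^\top Z+O(NT+\delta'T^2).
\end{equation*}
The first two terms have expectation $\Pi(d)$. Since $\E[N^2]\le Cp\delta'^2$ and $\E[T^2]\le C$, the remainder has expectation $O(\sqrt p\,\delta')$. By \eqref{crude}, the event $G^c$ contributes $O(1/n)$. This proves \eqref{cost}.

Finally, $\Pi(d)=\omega(\|d+b\|^2-\|b\|^2)$. By \eqref{plus}, $d_{\rm rs+}+b$ is a multiple of $v$, which is orthogonal to $d-d_{\rm rs+}$. This gives \eqref{gain}. Likewise, $d_{\rm sc+}+b$ is a multiple of $Pv$, which is orthogonal to $d-d_{\rm sc+}$ if $d\in\cT$.
\EndProof}

\subsection{Optimality among all balanced procedures}

At a single parameter value, a procedure can gain by guessing that value. A comparison with all procedures must therefore involve a neighborhood. Consider the EDF case, and write $R_{\bbeta}$ for the risk under $\p_{\bbeta}$. For $\bbeta^0\in\cB_{2r}$, set
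\begin{equation*}
\cN=\big\{\bbeta:\ \|\fX(\bbeta-\bbeta^0)\|_\infty\le r\big\}~\subset~\cB_r.
\end{equation*}

\begin{theo}\label{theo main}
Consider the EDF case under Model Assumptions \ref{ass}. There is a probability density $\pi$ on $\cN$, depending only on $\fX$, $\bbeta^0$ and $r$, with the following property. Suppose that
\begin{itemize}
\item[(a)] $\nu$ is any balanced GLM procedure and $\nu^*=\nu^{\rm sc}$; or
\item[(b)] $\nu$ is any balanced procedure and $\nu^*=\nu^{\rm rs}$; or
\item[(c)] $\nu$ is any procedure and $\nu^*=\wh\mu$.
\end{itemize}
Set $R_\pi(\nu)=\int R_{\bbeta}(\nu)\pi(\bbeta)d\bbeta$ and $\Delta=\int\E_{\bbeta}[\cL(\nu^*,\nu)]\pi(\bbeta)d\bbeta$. Then
\begin{equation}\label{Pythagoras}
\big|R_\pi(\nu)-R_\pi(\nu^*)-\Delta\big|~\le~C\big(\delta\Delta+\eps\sqrt\Delta+1/n\big).
\end{equation}
In particular,
\begin{equation}\label{lower}
\sup_{\bbeta\in\cN}\big\{R_{\bbeta}(\nu)-R_{\bbeta}(\nu^*)\big\}
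~\ge~R_\pi(\nu)-R_\pi(\nu^*)~\ge~\frac{\Delta}{2}-C\eps^2.
\end{equation}
\end{theo}

\noindent{\bf Discussion of Theorem \ref{theo main}:}
\begin{itemize}
\item Part (a) replaces the two competitors in \eqref{source} by all balanced GLM procedures, including penalized, Bayesian and credibility-type fits. For regular designs, none of them gains more than $O(p^2\log n/n)$ over SC on average. For fixed $p$, this is $O(\log n/n)$.
\item The optimum is essentially unique. If $R_\pi(\nu)\le R_\pi(\nu^*)+\eta$, then $\Delta\le2\eta+C\eps^2$.
\item Part (b) covers every ex-post allocation of the total claim with unit prices in $I$, however it is computed. The allocation is evaluated on the members of the pool.
\item Together with \eqref{cost} and \eqref{order}, the three parts give the unavoidable cost of balance. Up to $O(\eps)$, requiring balance raises the smallest attainable value of $R_\pi$ by the $\pi$-average of $1-\rho$. Requiring a balanced GLM raises it by the $\pi$-average of $(1-\rho)/\rho$.
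\end{itemize}

{\Beweis
\noindent{\bf Proof of Theorem \ref{theo main}.}
The true parameter is now $\bbeta\sim\pi$, and $\E_\pi$ denotes the joint expectation over $(\bbeta,Y)$. The quantities $\mu,s,A,v,u,\xi$ refer to $\bbeta$. We take $G$ to be the measurable set of pairs $(\bbeta,Y)$ for which the conclusions of Lemma \ref{lem direction} hold for SC and RS. In Steps 1 and 2 we reparametrize linearly so that $\fX^\top\fX=\Id$. Then $\|\bX_i\|^2\le\ell$ and $\sum\|\bX_i\|^2=p$.

{\it Step 1: The prior.} Let $\pi_0$ be the Gaussian density with mean $\bbeta^0$ and covariance $\sigma^2\Id$, where $\sigma^2=r^2/(8\ell\log(2n))$. Set
\begin{equation*}
\chi(\bbeta)=\big(1-\|\fX(\bbeta-\bbeta^0)\|_\infty/r\big)_+
\qquad\text{and}\qquad \pi=\pi_0\chi^2\Big/\int\pi_0\chi^2.
\end{equation*}
Under $\pi_0$, the mean of $\|\fX(\bbeta-\bbeta^0)\|_\infty$ is at most $\sigma\sqrt{2\ell\log(2n)}=r/2$. So $\int\pi_0\chi^2\ge1/4$ by Jensen's inequality. The function $\chi$ is $\sqrt\ell/r$-Lipschitz. Hence $\pi$ is Lipschitz, vanishes outside $\cN$, and satisfies
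\begin{equation}\label{Fisher}
\E_\pi\|\nabla\log\pi\|^2\le4\int\pi_0\big(2\|\nabla\log\pi_0\|^2+8\|\nabla\chi\|^2\big)
\le\frac{8p}{\sigma^2}+\frac{32\ell}{r^2}\le C\eps^2.
\end{equation}

{\it Step 2: The error of the MLE is nearly orthogonal to every statistic.} We claim that every bounded measurable $\phi=\phi(Y)\in\R^n$ satisfies
\begin{equation}\label{orthogonal}
\big|\E_\pi[\phi^\top(\wh\mu-\mu)]\big|\le C\eps\,\big(\E_\pi\|\phi\|^2\big)^{1/2}.
\end{equation}
Write $m_i=1/g'(\mu_i)$, $\alpha_i=m_i^2/s_i^2$ and $H=A^\top A=\sum\alpha_i\bX_i\bX_i^\top$. Both $m_i$ and $\alpha_i$ are functions of the $i$th linear predictor, with bounded derivatives $m_i'$ and $\alpha_i'$. Moreover, $c\Id\le H\le C\Id$. Let $\Phi=\diag(s)AH^{-1}$. This matrix is $O(1)$ and has rows $\Phi_i=m_i\bX_i^\top H^{-1}$. The gradient of the log-likelihood is $A^\top\xi$, and
\begin{equation*}
\wh\mu-\mu=\Phi A^\top\xi+\diag(s)(x-Z).
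\end{equation*}
By Lemma \ref{lem MLE} and \eqref{crude}, the last term has second moment at most $C\eps^2$. For the first term, we integrate by parts in $\bbeta$ for fixed $Y$. With $\Div\Phi=(\Div\Phi_i)_{i=1}^n$, this gives
\begin{equation*}
\E_\pi[\phi^\top\Phi A^\top\xi]=-\E_\pi\big[\phi^\top(\Div\Phi+\Phi\nabla\log\pi)\big].
\end{equation*}
Let $S=\fX H^{-1}\fX^\top$. Differentiating $m_i$ and $H^{-1}$ yields
\begin{equation*}
\Div\Phi_i=m_i'S_{ii}-m_i\sum_{j=1}^nS_{ij}\,\alpha_j'\,S_{jj}.
\end{equation*}
Since $\|S\|\le C$ and $\sum_jS_{jj}^2\le Cp\ell$, we have $\|\Div\Phi\|\le C\eps$. The Cauchy--Schwarz inequality and \eqref{Fisher} now prove \eqref{orthogonal}.

{\it Step 3: Decomposition of the loss.} Take $\phi_i=w_i(h(\nu_i)-h(\nu_i^*))$. This is a bounded statistic, and $\E_\pi\|\phi\|^2\le C\Delta$ by \eqref{crude}. From \eqref{loss} and $h'=1/V$ we obtain the three-point identity
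\begin{equation}\label{three}
\cL(\mu,\nu)-\cL(\mu,\nu^*)-\cL(\nu^*,\nu)=2\phi^\top(\wh\mu-\mu)+2\phi^\top(\nu^*-\wh\mu).
\end{equation}
By \eqref{orthogonal}, the first term on the right has expectation $O(\eps\sqrt\Delta)$. In case (c), the second term vanishes.

{\it Step 4: The second term in cases (a) and (b).} This term is $O(n)$ for every sample. So the event that $G$ fails or that $\nu$ is not balanced contributes $O(1/n)$ to its expectation. Outside that event, set $y=[\nu^*]-x$ and $z=[\nu]-[\nu^*]$, and let $d$ be the direction of $\nu^*$. Because $\|x+y\|_\infty\le C\delta$,
\begin{equation*}
s_i\phi_i=\int_{x_i+y_i}^{x_i+y_i+z_i}\frac{V(\mu_i)}{V(\mu_i+s_ia)}\,da=z_i+O(\delta|z_i|+z_i^2).
\end{equation*}
Lemma \ref{lem direction} then gives
\begin{equation}\label{cross}
\phi^\top(\nu^*-\wh\mu)=\sum_{i=1}^ny_is_i\phi_i
=\wh\zeta\,d^\top z+O\big(\delta|\wh\zeta|\,\|z\|+\delta\|z\|^2\big).
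\end{equation}
Both price vectors are balanced, so $v^\top z=0$. In case (b), this says $d^\top z=0$. In case (a), it says $d^\top z=-u^\top z/\rho$, and we can write $z=f(t^{\rm sc}+t)-f(t^{\rm sc})$ with $t\in\cT$. Here $|t_i|\le C|z_i|$, and hence $z_i=t_i+O(\delta|z_i|+z_i^2)$. From $u^\top t=0$ and \eqref{leverage} we get
\begin{equation*}
|u^\top z|\le C\big(\delta\|z\|+\sqrt\ell\,\|z\|^2\big).
\end{equation*}
Since $\sqrt\ell\,|\wh\zeta|\le C\delta$, the term $\wh\zeta\,d^\top z$ is absorbed by the remainder in \eqref{cross}.

Finally, $\E_\pi[\wh\zeta^21_G]\le C$ and $\E_\pi\|z\|^2\le C\Delta$. So the second term in \eqref{three} has expectation $O(\delta\sqrt\Delta+\delta\Delta+1/n)$, which proves \eqref{Pythagoras}. Inequality \eqref{lower} follows from $C\delta\le1/4$, from $C\eps\sqrt\Delta\le\Delta/4+C^2\eps^2$ and from $1/n\le\eps^2$.
\EndProof}

\medskip

We now return to the criterion of \cite{LW,W}, which is the population average
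$D_{\rm KL}(\bbeta\|\bbeta')=\E[(W/\varphi)L_\kappa(g^{-1}\langle\bbeta,\bX\rangle,g^{-1}\langle\bbeta',\bX\rangle)]$.

\begin{cor}\label{cor iid}
Consider the EDF case with fixed $q$ and i.i.d.~$(\bX_i,W_i)$. Assume that $\bX$ is bounded, that $\E[\bX\bX^\top]$ is invertible, that $1/K\le W/\varphi\le K$, and that $\langle\bbeta^0,\bX\rangle$ lies in a compact subset of the interior of $g(I)$. Conditionally on almost every design sequence, every sequence of balanced GLM procedures $\mu(\wt\bbeta_n)$ satisfies
\begin{equation*}
\lim_{r\downarrow0}\ \liminf_{n\to\infty}\ \sup_{\|\bbeta-\bbeta^0\|\le r}
2n\,\E_{\bbeta}\big[D_{\rm KL}(\bbeta\|\wt\bbeta_n)\big]~\ge~\tr({\cal H}\Sigma_{\rm sc}),
\end{equation*}
where the trace is evaluated at $\bbeta^0$. The SC method attains equality.
\end{cor}

{\Beweis
\noindent{\bf Proof of Corollary \ref{cor iid}.}
Almost surely, $\ell=O(1/n)$ and $\eps\to0$, and for large $n$ the set $\cN$ lies in a ball of radius at most a fixed multiple of $r$ around $\bbeta^0$. The sets $\cB_0$ decrease to the compact set $\{\bbeta:\langle\bbeta,\bX\rangle\in g(I)\text{ a.s.}\}$. So they eventually lie in a compact neighborhood of it on which all means are defined. There, the integrand of $D_{\rm KL}$ is $\langle\bbeta'-\bbeta,\bX\rangle^2$ times a positive continuous function of $(\bbeta,\bbeta',\bX,W)$. Apply the uniform law of large numbers over $\bbeta$, $\bbeta'$ and the direction of $\bbeta'-\bbeta$. It shows that $\cL(\mu(\bbeta),\mu(\bbeta'))/(2nD_{\rm KL}(\bbeta\|\bbeta'))\to1$ uniformly in $\bbeta\ne\bbeta'$.

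In the same way, $\rho$ converges uniformly near $\bbeta^0$ to its population version $a/\tau^2$, which is continuous in $\bbeta$. By Theorem \ref{theo cost}, $R_{\bbeta}(\nu^{\rm sc})\to q+\tau^2/a$ uniformly near $\bbeta^0$. This limit is $\tr({\cal H}\Sigma_{\rm sc})$ by \cite[formula (5.3)]{W}. The claim now follows from \eqref{lower}.
\EndProof}

\section{The critical dimension}\label{sec critical}

For regular designs, the error terms for SPP, SC and RS vanish if $p^2\log n/n\to0$. We show that the conclusions fail when $p^2/n$ has a positive limit, already in a gamma GLM with log-link.

Consider $k$ regions with $m$ policies each, where $m$ is a multiple of $8$. Every policy has two binary rating factors $U_1,U_2\in\{-1,1\}$. In each region, the cell $(U_1,U_2)$ holds a fraction $(2+U_1U_2)/8$ of the policies. Each region has its own intercept and its own two slopes, so the model contains a global intercept after reparametrization. We have $n=km$, $p=3k$ and $\ell=5/m$, and the design is regular. The claims are exponential, with $w_i=1$, $g=\log$ and $I=[1/10,10]$. Let $\bbeta^0$ give the means $\mu=(1+U_1/2)(1+U_2/2)$ in every region.

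\begin{theo}\label{theo critical}
Let $m\to\infty$ and $k/m\to\gamma\in(0,\infty)$, so that $p^2/n\to9\gamma$. Then
\begin{equation*}
R_{\bbeta^0}(\nu)-R_{\bbeta^0}(\wh\mu)~\longrightarrow~
\begin{cases}
(3-\gamma)/132&\text{for }\nu=\nu^{\rm rs},\\
(1-\gamma)/43&\text{for }\nu=\nu^{\rm sc},\\
(3-53\gamma)/81&\text{for }\nu=\nu^{\rm SPP}.
\end{cases}
\end{equation*}
For small $r$, the same limits hold uniformly over $\bbeta\in\cN$ up to an error $C_\gamma r$, where $C_\gamma$ depends only on $\gamma$.
\end{theo}

\noindent{\bf Discussion of Theorem \ref{theo critical}:}
\begin{itemize}
\item Here $\rho=43/44$, and setting $\gamma=0$ returns the constants in \eqref{order}. For every $\gamma>0$, all three limits differ from these constants.
\item SPP beats SC as soon as $\gamma>24/1099$, for instance if $p^2/n\to1/5$. SC beats RS if $\gamma>3/89$. Both statements hold uniformly on $\cN$ for small $r$. So parts (a) and (b) of Theorem \ref{theo main} cannot hold with a vanishing error in this regime, for any choice of $\pi$.
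\item For $\gamma>3$, the order \eqref{order} is completely reversed. SPP is best, followed by SC and RS, and the unconstrained MLE is worst. The reason is that the small biases of the MLE add up over the regions, until they are as large as the noise in the total claim.
\end{itemize}

{\Beweis
\noindent{\bf Proof of Theorem \ref{theo critical}.}
{\it Step 1: One region.} In this proof, vectors are functions on the four cells, products are taken cell by cell, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are weighted by the cell fractions. Let $P$ be the projection onto the span of $1,U_1,U_2$. Its orthogonal complement is spanned by $U=U_1U_2-1/2$. We have
\begin{equation*}
\|U\|^2=\tfrac34,\qquad \mu-P\mu=\tfrac14U,\qquad \langle\mu,1\rangle=\tfrac98,\qquad
\|P\mu\|^2=\tfrac{129}{64},\qquad\|\mu\|^2=\tfrac{132}{64}.
\end{equation*}
Write the cell averages of the claims as $\mu(1+\xi)$, and set $Z=P\xi$ and $\xi^\perp=\xi-Z$. Then $m\E[\langle a,\xi\rangle\langle a',\xi\rangle]=\langle a,a'\rangle$ for all $a,a'$, and $\E\|\xi\|^j=O(m^{-j/2})$ for $j\le4$. So $Z$ and $\xi^\perp$ are uncorrelated. Inverting the Gram matrix of $1,U_1,U_2$ gives $m\E[Z^2]=3-\frac43U$.

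Write prices as $\mu e^t$. The loss of the region is $2m\langle1,t+e^{-t}-1\rangle$. Consider the Lagrangian $\langle1,t+(1+\xi)e^{-t}-\lambda\mu e^t\rangle$ on the compact convex set of admissible $t$ in the range of $P$. For $(\xi,\lambda)$ near zero, it is strictly convex. By the implicit function theorem, its minimizer $T_{\rm sc}(\xi,\lambda)$ is smooth and solves
\begin{equation}\label{FOC}
P\big(1-(1+\xi)e^{-t}\big)=\lambda P(\mu e^t).
\end{equation}
The MLE is $\wh t=T_{\rm sc}(\xi,0)=Z-P(Z^2/2+\xi^\perp Z)+O(\|\xi\|^3)$. The other two corrections follow the paths $T_{\rm SPP}=\wh t+\lambda$ and $T_{\rm rs}=\wh t+\log(1+\lambda\mu e^{\wh t})$. For each method, let $d(\xi)=\partial_\lambda T(\xi,0)$ and $d_0=d(0)$. Then $d(\xi)=1$ for SPP and $d(\xi)=\mu e^{\wh t}$ for RS. For SC, differentiating \eqref{FOC} gives
\begin{equation*}
d(\xi)=P\mu+P(\mu Z-\xi^\perp P\mu)+O(\|\xi\|^2).
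\end{equation*}

{\it Step 2: Moments.} From now on, we set functions of $\xi$ to zero if $\|\xi\|>m^{-1/3}$. By \eqref{Bernstein}, this event has probability $O(\exp(-cm^{1/3}))$. The expansion of $\wh t$ yields
\begin{equation*}
m\E[e^{\wh t}-1]\to-\tfrac23U\qquad\text{and}\qquad m\E[1-e^{-\wh t}]\to-3+\tfrac23U.
\end{equation*}
Define
\begin{equation*}
\alpha=\langle\mu,1+\xi-e^{\wh t}\rangle=\tfrac14\langle U,\xi\rangle+O(\|\xi\|^2),
\qquad
\eta=\langle1-e^{-\wh t},d(\xi)\rangle=\langle d_0,Z\rangle+O(\|\xi\|^2).
\end{equation*}
Then $m\E[\alpha]\to1/8$, $m\E[\alpha^2]\to3/64$, $m\E[\alpha\eta]\to0$ and $m\E[\eta^2]=O(1)$. Moreover, $m\E[\eta]\to\bar\eta$, where $\bar\eta=-3$ for SPP and $\bar\eta=-1/8$ for RS. For SC,
\begin{equation*}
\bar\eta=\langle-3+\tfrac23U,P\mu\rangle+\langle3-\tfrac43U,\mu\rangle=-\tfrac14.
\end{equation*}
Let $\xi_j,\alpha_j,\eta_j$ refer to region $j$, and set ${\cal A}=\sqrt{m/k}\sum_j\alpha_j$ and ${\cal E}=\sqrt{m/k}\sum_j\eta_j$. By independence,
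\begin{equation*}
\E[{\cal A}^2]\to(3+\gamma)/64,\qquad \E[{\cal A}{\cal E}]\to\gamma\bar\eta/8,\qquad\E[{\cal E}^2]=O(1).
\end{equation*}

{\it Step 3: All regions.} The losses, ${\cal A}^2$ and ${\cal E}^2$ are $O(n)$. We may therefore restrict to the event $\max_j\|\xi_j\|\le m^{-1/3}$, on which all $o(1)$ terms below are uniform. The balance equation is
\begin{equation*}
\sum_{j=1}^k\big\langle\mu,e^{T(\xi_j,\lambda)}-e^{T(\xi_j,0)}\big\rangle=\sum_{j=1}^k\alpha_j.
\end{equation*}
The right-hand side is $O(km^{-1/3})$. For $\lambda=o(1)$, the left-hand side has derivative $k(\langle\mu,d_0\rangle+o(1))$. So there is a root $\lambda=O(m^{-1/3})$, and it satisfies $\sqrt n\,\lambda={\cal A}(1+o(1))/\langle\mu,d_0\rangle$. For SPP and RS the root is unique, by monotonicity. For SC it gives a feasible point that is the unique minimizer of the summed Lagrangians, and hence the constrained MLE. By Taylor's formula in $\lambda$, the loss of the correction minus that of the MLE is
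\begin{equation*}
2\sqrt n\,\lambda\,{\cal E}+n\lambda^2\big(\|d_0\|^2+o(1)\big).
\end{equation*}
Its expectation converges to
\begin{equation*}
\frac{\gamma\,\bar\eta}{4\langle\mu,d_0\rangle}+\frac{3+\gamma}{64}\,\frac{\|d_0\|^2}{\langle\mu,d_0\rangle^2}.
\end{equation*}
Inserting $d_0=\mu$, $d_0=P\mu$ and $d_0=1$ gives the three limits.

For $\bbeta\in\cN$, the mean vector of each region differs from $\mu$ by at most a fixed multiple of $r$. The law of $\xi_j$ and the map $\xi\mapsto\wh t$ do not change, while $d$, $\alpha$ and $\eta$ are affine in the mean vector. All remainders above are therefore uniform. The rescaled moments in Step 2, and the averages of $\langle\mu,d_0\rangle$ and $\|d_0\|^2$ over the regions, change by at most a fixed multiple of $r$. This proves the last claim.
\EndProof}

\section{Conclusions}

In a correctly specified GLM with a regular design and small $p^2\log n/n$, the best way to restore balance is now determined. It is the SC method if the tariff has to remain a GLM, and linear risk sharing otherwise. The costs in total deviance are $(1-\rho)/\rho$ and $1-\rho$, and no other procedure lowers them on average beyond the error term. Both conditions matter. Under a wrong variance function the sandwich corrections are preferable, and for $p$ of order $\sqrt n$ a simple shift of the intercept can beat both methods.

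Our results have limits. We assume a compact price range and exponential moments, which the asymptotic comparison \eqref{source} does not require, and we have not computed the constants $c_0$ and $C$. Under variance misspecification, we prove optimality only among corrections that move the MLE in proportion to its imbalance, a class that in general does not contain the QMLE. A lower bound over all procedures in that case, and the best correction at the critical dimension, remain open.

\end{document}
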